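# An algorithm for monotone Hammerstein inclusions with one weakly compact operator in arbitrary Banach spaces

Claude

*Autonomous unpublished manuscript*

#### Abstract

Let $E$ be an arbitrary real Banach space, and let $F:E\to 2^{E^*}$ and $K:E^*\to 2^{E}$ be everywhere defined maximal monotone mappings, $K$ being maximal as a mapping into $E^{**}$. Suppose that one of them is boundedly weakly compact, which is automatic when $E$ is reflexive. We construct a cutting-plane algorithm whose steps use one value of $F$, one value of $K$ and one approximate convex minimization. Its iterates converge strongly to a solution of $0\in u+KFu$ whenever a solution exists. No reflexivity, smoothness or convexity property of $E$ is needed, and the mappings may be unbounded. We also prove that weak compactness cannot be omitted: in every nonreflexive space, each deterministic method based on values of $F$ and $K$ fails, even for weak convergence, on some solvable equation with continuous, bounded and monotone data.

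**Keywords:** Hammerstein inclusion, monotone mapping, nonreflexive space, weak compactness, strong convergence.

**2020 MSC:** 47H05, 47H30, 47J25, 46B10.

## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$. Given $F:E\to2^{E^*}$ and $K:E^*\to2^E$, we study the Hammerstein inclusion

$$0\in u+KFu. \tag{1.1}$$

We call $(u,v)$ a *solution pair* if $v\in Fu$ and $-u\in Kv$. The model problem is the integral equation

$$u(x)+\int_\Omega k(x,y)f(y,u(y))\,dy=g(x). \tag{1.2}$$

If $f$ has polynomial growth, (1.2) can be posed in $L_p$ with $1<p<\infty$. Without a growth restriction the natural spaces are $L_1$ and $L_\infty$, and Brézis and Browder [3, 4] proved existence theorems in that setting. Problems whose unknown is a measure also lead outside the reflexive spaces.

Most approximation schemes for (1.1) follow Chidume and Zegeye [8], who treated the pair $(u,v)$ as the unknown. Sene, Ndiaye and Djitte [21] considered the recursion

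$$\begin{aligned}
u_{n+1}&=J^{-1}\big(Ju_n-\lambda_n(p_n-v_n)-\lambda_n\theta_n(Ju_n-Ju_1)\big),\qquad p_n\in Fu_n,\\
v_{n+1}&=J\big(J^{-1}v_n-\lambda_n(Kv_n+u_n)-\lambda_n\theta_n(J^{-1}v_n-J^{-1}v_1)\big),
\end{aligned} \tag{1.3}$$

where $J$ is the normalized duality mapping and $\lambda_n,\theta_n$ are suitable null sequences. Their main result is stated as follows.

**Theorem 1.1** ([21, Theorems 3.9 and 3.11]). *Let $E$ be $2$-uniformly convex and $q$-uniformly smooth, or $s$-uniformly convex and $2$-uniformly smooth. Let $F$ and $K$ be bounded and maximal monotone, with $K$ single-valued, $D(F)=E$ and $R(F)=D(K)=E^*$. If (1.1) is solvable, there is $\gamma_0>0$ such that (1.3) converges strongly to a solution pair whenever $\lambda_n<\gamma_0\theta_n$ for all $n$.*

A related theorem for hemicontinuous mappings appears in [18]. Chidume and Idu [7] treated bounded maximal monotone mappings in uniformly convex and uniformly smooth spaces, and Chidume, Adamu and Okereke [6] removed boundedness in those spaces. Belay, Zegeye and Boikanyo [1] considered uniformly continuous monotone mappings in reflexive spaces. All of these results require reflexivity. The authors of [21] single out $L_1$ as an important case, but their theorem does not cover it.

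The purpose of this paper is to pass beyond reflexivity and to identify the condition that replaces it. We prove two results.

1. In every Banach space, one algorithm converges strongly for all solvable inclusions (1.1) in which $F$ and $K$ are everywhere defined and maximal monotone and one of them is boundedly weakly compact (Theorem 3.7; the definitions are in Section 2). The algorithm is given no bounds, no moduli and no weakly compact set.
2. Let $W\subset E$ be bounded, closed, convex and symmetric. Consider the solvable equations with continuous, bounded, monotone $F$ and $K$ such that $K$ sends bounded sets into multiples of $W$. Some deterministic method based on evaluations solves all of them if and only if $W$ is weakly compact (Theorem 3.13).

The first result covers every problem in Theorem 1.1, as well as problems in $L_1$, $L_\infty$ and spaces of continuous functions. This generality has a cost. Unlike (1.3), our algorithm is not a closed formula: it enumerates test points and approximately solves a convex program at each step. We claim no rate of convergence.

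Several tools come from earlier work. The cuts are Minty inequalities, in the split form of Eckstein and Svaiter [12]. Minimizing a norm over outer approximations goes back to Haugazeau [16]; see also [23]. Our norms follow Kadec's renorming, in the form given by Davis and Johnson [9], but they are assembled from the observed values of $F$ and $K$.

The main difficulty is that the iterates have, at first, only a generalized limit, which need not be an element of $E$. Since the work of Gossez [14, 15], it has been known that monotone operators can behave badly at such points. Theorem 3.5 shows that weak compactness of just one of the two operators forces this limit to be a true solution.

## 2. Preliminaries

The closed unit ball of a normed space $Z$ is denoted by $B_Z$. A mapping $A:Z\to2^{Z^*}$, with graph $G(A)$, is *monotone* if $\langle z-z',a-a'\rangle\ge0$ for all $(z,a),(z',a')\in G(A)$. It is *maximal monotone* if $G(A)$ is maximal among the monotone subsets of $Z\times Z^*$. It is *bounded* if it maps bounded sets to bounded sets.

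Two real Banach spaces $X,Y$ with a bilinear form $\langle\cdot,\cdot\rangle$ on $X\times Y$ form a *norming pair* if

$$\|x\|=\sup_{w\in B_Y}\langle x,w\rangle,\qquad \|w\|=\sup_{x\in B_X}\langle x,w\rangle\qquad(x\in X,\ w\in Y).$$

Then $Y$ is a closed subspace of $X^*$, and $X$ is a closed subspace of $Y^*$. Both $(E,E^*)$ and $(E^*,E)$ are norming pairs. We call $F:X\to2^Y$ and $K:Y\to2^X$ maximal monotone when they are so as mappings into $X^*$ and $Y^*$, respectively.

**Definition 2.1.** A multivalued mapping $A$ between Banach spaces is *boundedly weakly compact* if $A(B)\cap B'$ is relatively weakly compact for all bounded sets $B$ and $B'$.

This holds if $A$ maps bounded sets to relatively weakly compact sets. It also holds for every mapping, bounded or not, with values in a reflexive space.

**Lemma 2.2** (see [19, 20]). *Let $Z$ be a Banach space and let $A:Z\to2^{Z^*}$ be monotone with $D(A)=Z$.*

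*(i) $A$ is bounded on a neighbourhood of each point.*

*(ii) If $A$ is single-valued and hemicontinuous, then it is maximal.*

*(iii) If $A$ is maximal, its values are convex and weak\* closed. Moreover, $a\in Az$ whenever a bounded net $(z_\gamma,a_\gamma)$ in $G(A)$ satisfies $z_\gamma\to z$ in norm and $a_\gamma\to a$ weak\*.*

**Lemma 2.3** (cf. [5]). *Let $A$ be as in Lemma 2.2 and let $z_0\in Z$. Every subset of $G(A)$ on which $\|z\|$ and $\langle z-z_0,a\rangle$ are bounded above is bounded.*

*Proof.* Choose $\delta,M>0$ with $A(z_0+\delta B_Z)\subset MB_{Z^*}$. For $\|h\|\le\delta$, monotonicity at $z$ and $z_0+h$ gives
$$\langle h,a\rangle\le\langle z-z_0,a\rangle+M(\|z-z_0\|+\delta).$$
Take the supremum over $h$. ∎

**Lemma 2.4.** *Let $P$ be a nonempty compact convex subset of a finite-dimensional space $Z$. Let $T:P\to2^{Z^*}$ have nonempty convex values and compact graph. Then there are $z\in P$ and $a\in Tz$ such that $z$ minimizes $a$ over $P$.*

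*Proof.* This classical fact is Kakutani's theorem applied to $(z,a)\mapsto(\operatorname{argmin}_Pa)\times Tz$ on $P\times\operatorname{conv}T(P)$. ∎

The next three lemmas are used only in Section 3.4. The first is a form of James's criterion.

**Lemma 2.5** (cf. [17]). *Let $W\subset E$ be bounded, closed, convex and symmetric, but not weakly compact. Then there are $z_j\in2W$ and a bounded sequence $\{f_i\}\subset E^*$ such that $\langle z_j,f_i\rangle=1$ for $i\le j$ and $\langle z_j,f_i\rangle=0$ for $i>j$.*

*Proof.* The weak\* closure of $W$ in $E^{**}$ contains a point $\zeta$ with $\delta:=\operatorname{dist}(\zeta,E)>0$. Suppose that $z_j,f_j$ have been chosen for $j<n$. The norm of $\zeta$ on the annihilator of these $z_j$ equals its distance to their span, which is at least $\delta$. So there is $f_n$ in this annihilator with $\zeta(f_n)=1$ and $\|f_n\|\le2/\delta$.

The image $W'\subset\mathbb R^n$ of $W$ under $(f_1,\dots,f_n)$ is convex and symmetric, so $\overline{W'}\subset2W'$. Since $(1,\dots,1)\in\overline{W'}$, we obtain $z_n$. ∎

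**Lemma 2.6** (Kuiper; see [2]). *There is an equivalent norm $N$ on $c_0$ such that $N^2$ is of class $C^1$ and, near each nonzero point, $N$ depends on only finitely many coordinates.*

*Proof.* Let $N$ be the Minkowski functional of $\{t:\sum_n((|t_n|-1)^+)^2\le1\}$. Then $\frac12\|t\|_\infty\le N(t)\le\|t\|_\infty$. For $t\ne0$, the number $N(t)$ is the unique positive root $s$ of $\sum_n((|t_n|/s-1)^+)^2=1$. Near $(t,N(t))$, all terms outside a fixed finite set vanish, and the derivative in $s$ is negative. The implicit function theorem gives the assertions away from $0$. Finally, $(N^2)'(t)\to0=(N^2)'(0)$ as $t\to0$. ∎

**Lemma 2.7** (Baire). *On a nonempty $G_\delta$ subset of a complete metric space, a pointwise limit of a sequence of continuous real functions has a point of continuity.*

## 3. Main results

Until the end of Section 3.2 we make the following assumption.

**(H)** $(X,Y)$ is a norming pair, and $F:X\to2^Y$, $K:Y\to2^X$ are maximal monotone with $D(F)=X$ and $D(K)=Y$.

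We first describe the algorithm. Fix a list $r^1,r^2,\dots$ of the finitely supported rational sequences in which each of them occurs infinitely often. The algorithm builds vectors $d_k\in X$ and $e_k\in Y$, two of each per step. Step $n\ge1$ has three parts.

**Evaluation.** With empty sums equal to $0$, take

$$y_n=\sum_{k\le2n-2}r^n_kd_k,\qquad w_n=\sum_{k\le2n-2}r^n_ke_k,\qquad p_n\in Fy_n,\qquad x_n\in Kw_n. \tag{3.1}$$

The selections $p_n$ and $x_n$ are arbitrary. Put $d_{2n-1}=x_n$ and $e_{2n-1}=p_n$. Choose $d_{2n}\in B_X$ and $e_{2n}\in B_Y$ with
$$\langle d_{2n},w_n\rangle\ge\|w_n\|-\tfrac1n,\qquad\langle y_n,e_{2n}\rangle\ge\|y_n\|-\tfrac1n.$$

**Cuts.** Define the continuous affine functions

$$\ell_{ij}(u,v)=\langle u,p_i-w_j\rangle+\langle x_j+y_i,v\rangle-\langle y_i,p_i\rangle-\langle x_j,w_j\rangle, \tag{3.2}$$

and let $C_n=\{(u,v)\in X\times Y:\ell_{ij}(u,v)\le1/n\text{ for all }i,j\le n\}$.

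**Selection.** Let $U_k=\operatorname{span}\{d_1,\dots,d_k\}$, $V_k=\operatorname{span}\{e_1,\dots,e_k\}$, and

$$\begin{aligned}
\psi_n(u)&=\|u\|^2+\sum_{k=1}^n2^{-k}\Big(\operatorname{dist}(u,U_k)^2+\frac{\langle u,e_k\rangle^2}{1+\|e_k\|^2}\Big),\\
\chi_n(v)&=\|v\|^2+\sum_{k=1}^n2^{-k}\Big(\operatorname{dist}(v,V_k)^2+\frac{\langle d_k,v\rangle^2}{1+\|d_k\|^2}\Big).
\end{aligned}$$

Put $m_n=\inf\{\psi_n(u)+\chi_n(v):(u,v)\in C_n\}$, and choose

$$(u_n,v_n)\in C_n\quad\text{with}\quad\psi_n(u_n)+\chi_n(v_n)\le m_n+\tfrac1n. \tag{3.3}$$

**Remark 3.1.** Let $U$ and $V$ be the closed linear spans of $\{d_k\}$ and $\{e_k\}$. Every rational combination of the $d_k$ equals $y_n$ for infinitely many $n$, and similarly for the $e_k$ and $w_n$. Hence:

(P1) $\{y_n\}$ is a dense subset of $U$, and $\{w_n\}$ is a dense subset of $V$;

(P2) $p_n\in V\cap Fy_n$ and $x_n\in U\cap Kw_n$ for all $n$;

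(P3) $(U,V)$ is a norming pair.

By (P3), we may regard $U$ as a closed subspace of $V^*$. The iterates $(u_n,v_n)$ need not lie in $U\times V$. Note also that

$$\|u\|^2\le\psi_n(u)\le3\|u\|^2,\qquad\|v\|^2\le\chi_n(v)\le3\|v\|^2. \tag{3.4}$$

The sets $C_n$ decrease while $\psi_n$ and $\chi_n$ increase. So $m_n$ increases to some $m\in[0,\infty]$.

**Lemma 3.2.** *Each $C_n$ is nonempty, so the algorithm is well defined. If (1.1) is solvable, then $m<\infty$.*

*Proof.* Expanding (3.2) gives
$$-\ell_{ij}(u,v)=\langle u-y_i,v-p_i\rangle+\langle u+x_j,w_j-v\rangle.$$
Both terms are nonnegative at a solution pair. Such a pair therefore lies in every $C_n$, and (3.4) gives $m<\infty$.

The first assertion is a case of the Debrunner–Flor lemma [10]. Let $\alpha_{ij}\ge0$, $i,j\le n$, have sum $1$, and put $(\bar y,\bar w)=\sum\alpha_{ij}(y_i,w_j)$. Then
$$\sum\alpha_{ij}\ell_{ij}(\bar y,\bar w)=-\frac12\sum\alpha_{ij}\alpha_{kl}\big(\langle y_i-y_k,p_i-p_k\rangle+\langle x_j-x_l,w_j-w_l\rangle\big)\le0.$$
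By the finite minimax theorem, some point in the convex hull of the $(y_i,w_j)$ satisfies $\ell_{ij}\le0$ for all $i,j\le n$. ∎

**Lemma 3.3.** *Suppose that $m<\infty$. Then $\{u_n\}$ and $\{v_n\}$ are bounded, and the limits*
$$\xi(w)=\lim_n\langle u_n,w\rangle\quad(w\in V),\qquad\eta(y)=\lim_n\langle y,v_n\rangle\quad(y\in U)$$
*exist. The functionals $\xi\in V^*$ and $\eta\in U^*$ satisfy*

$$\xi(p_i-w_j)+\eta(x_j+y_i)\le\langle y_i,p_i\rangle+\langle x_j,w_j\rangle\qquad\text{for all }i,j. \tag{3.5}$$

*If $\xi$ is represented by some $u^*\in U$, then $\|u_n-u^*\|\to0$. If $\eta$ is represented by some $v^*\in V$, then $\|v_n-v^*\|\to0$.*

*Proof.* **Step 1: The limits exist.** Boundedness follows from (3.3) and (3.4). Let $l\ge n\ge k$. Both $(u_n,v_n)$ and $(u_l,v_l)$ lie in $C_n$, and $\psi_n+\chi_n$ is at most $m+1/n$ at each. At their midpoint it is at least $m_n$. All terms of $\psi_n+\chi_n$ are convex, so the parallelogram identity for one quadratic term gives
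$$\frac{2^{-k}}{4}\cdot\frac{\langle u_n-u_l,e_k\rangle^2}{1+\|e_k\|^2}\le m+\frac1n-m_n.$$
Thus $\langle u_n,e_k\rangle$ converges for each $k$, and by boundedness $\xi$ exists on $V$. The same argument gives $\eta$. Since $p_i-w_j\in V$ and $x_j+y_i\in U$, letting $n\to\infty$ in $\ell_{ij}(u_n,v_n)\le1/n$ yields (3.5).

**Step 2: Norm convergence.** Let $u^*\in U$ represent $\xi$, and put $\psi=\sup_n\psi_n$. Fix $n$. By (3.5), $\lim_l\ell_{ij}(u^*,v_l)\le0$, so $(u^*,v_l)\in C_n$ for all large $l$. For such $l\ge n$,
$$m_n\le\psi(u^*)+\chi_l(v_l)\le\psi(u^*)+m+\frac1l-\psi_l(u_l).$$
Letting first $l$ and then $n$ tend to infinity, we get

$$\limsup_l\psi_l(u_l)\le\psi(u^*). \tag{3.6}$$

For $y\in U$ and $w\in B_V$ we have $\|u_l-y\|\ge\langle u_l-y,w\rangle\to\langle u^*-y,w\rangle$. Hence $\liminf_l\|u_l-y\|\ge\|u^*-y\|$ by (P3). Nearest points to $u_l$ in the finite-dimensional space $U_k$ form a bounded sequence, so passing to subsequences gives
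$$\liminf_l\operatorname{dist}(u_l,U_k)\ge\operatorname{dist}(u^*,U_k).$$
Thus the lower limit of each term of $\psi_l(u_l)$ is at least the corresponding term of $\psi(u^*)$. By (3.6) and Fatou's lemma, each term converges to that value. In particular,
$$\lim_{k\to\infty}\lim_{l\to\infty}\operatorname{dist}(u_l,U_k)=\lim_{k\to\infty}\operatorname{dist}(u^*,U_k)=0.$$
The bounded sequence $\{u_l\}$ is therefore relatively compact, and its cluster points lie in $U$. Each of them represents $\xi$, and so equals $u^*$ by (P3). The proof for $\{v_n\}$ is the same. ∎

### 3.1. The limiting inequalities

Besides (H), this subsection uses only (P1)–(P3). Let $\xi\in V^*$ and $\eta\in U^*$ satisfy (3.5). Then, for every $i$,

$$c:=\sup_j\big[\eta(x_j)-\xi(w_j)-\langle x_j,w_j\rangle\big]\le\langle y_i,p_i\rangle-\xi(p_i)-\eta(y_i). \tag{3.7}$$

In particular, $c$ is finite. It is a value of the Fitzpatrick function [13] of the sampled graph of $K$, extended to functionals.

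**Lemma 3.4.** *Let $K$ be boundedly weakly compact, and let $D\subset V$ be nonempty, bounded and convex. Then there is a bounded net $(w_\gamma,x_\gamma)$ in $G(K)$, with $w_\gamma\in D$ and $x_\gamma$ converging weakly to some $\bar x\in U$, such that $t_\gamma:=\langle x_\gamma,w_\gamma\rangle+\xi(w_\gamma)$ satisfies*

$$\eta(\bar x)-c\le\limsup_\gamma t_\gamma\le\inf_{w\in D}\big[\langle\bar x,w\rangle+\xi(w)\big]. \tag{3.8}$$

*Proof.* For $w\in V$, consider the convex set
$$K_0w=\{x\in U\cap Kw:\ \eta(x)-c\le\langle x,w\rangle+\xi(w)\}.$$
Suppose that $x^k\in K_0w^k$ and $w^k\to w$ in norm. By Lemma 2.2(i), $\{x^k\}$ is bounded. By the hypothesis on $K$ and the Eberlein–Šmulian theorem, a subsequence converges weakly to some $x\in U$. Lemma 2.2(iii) gives $x\in Kw$, and the defining inequality passes to the limit. So $x\in K_0w$.

Since $x_j\in K_0w_j$, this property and (P1) show that $K_0w\ne\emptyset$ for every $w\in V$. The same property shows that, on any polytope $P\subset V$, the mapping
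$$w\mapsto\{(x+\xi)|_{\operatorname{span}P}:x\in K_0w\}$$
has compact graph.

Fix $w^0\in D$, and direct the polytopes $P$ with $w^0\in P\subset D$ by inclusion. Lemma 2.4 gives $w_P\in P$ and $x_P\in K_0w_P$ such that

$$\eta(x_P)-c\le\langle x_P,w_P\rangle+\xi(w_P)\le\langle x_P,w\rangle+\xi(w)\qquad(w\in P). \tag{3.9}$$

Taking $w=w^0$ shows that $\langle x_P,w_P-w^0\rangle$ is bounded above. By Lemma 2.3, the net $\{x_P\}$ is bounded. It therefore has a subnet converging weakly to some $\bar x\in U$. Every $w\in D$ eventually belongs to $P$, so (3.9) gives (3.8). ∎

**Theorem 3.5.** *Assume (H) and (P1)–(P3), and let $K$ be boundedly weakly compact. If $\xi\in V^*$ and $\eta\in U^*$ satisfy (3.5), then there is a solution pair $(u^*,v^*)$ such that*
$$u^*\in U,\qquad\xi=\langle u^*,\cdot\rangle\text{ on }V,\qquad\eta=\langle\cdot,v^*\rangle\text{ on }U.$$
*Moreover, $v^*$ lies in the $\sigma(Y,X)$-closure of $V$.*

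*Proof.* **Step 1: $\xi$ belongs to $U$.** Let $R>\|\eta\|$, and apply Lemma 3.4 with $D=RB_V$. We obtain $\bar x\in U$ with

$$\eta(\bar x)+R\|\bar x+\xi\|_{V^*}\le c. \tag{3.10}$$

By (P3), $|\eta(\bar x)|\le\|\eta\|\,(\|\bar x+\xi\|_{V^*}+\|\xi\|)$. Consequently
$$(R-\|\eta\|)\operatorname{dist}_{V^*}(\xi,U)\le c+\|\eta\|\|\xi\|.$$
Since $R$ is arbitrarily large and $U$ is closed in $V^*$, the functional $\xi$ is represented by some $u^*\in U$.

**Step 2: The inequalities for $F$ and $K$ separate.** Now (3.10) gives
$$c+\eta(u^*)\ge\eta(\bar x+u^*)+R\|\bar x+u^*\|\ge0.$$
Together with (3.7), this yields

$$\langle y_i-u^*,p_i\rangle-\eta(y_i-u^*)\ge c+\eta(u^*)\ge0\qquad\text{for all }i. \tag{3.11}$$

Choose a sequence of points $y_i$ tending to $u^*$. The corresponding $p_i$ are bounded by Lemma 2.2(i), so the left side tends to $0$. Hence

$$c=-\eta(u^*). \tag{3.12}$$

**Step 3: $\eta$ extends to an element of $Fu^*$.** Let $M$ be a bound for $F$ near $u^*$, and let $Q$ be the weak\* closure of $MB_V$ in $X^*$. The set $Q\cap Fu^*$ is convex and weak\* compact.

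Given $h\in U$, use (P1) to choose indices $i(k)$ with $k(y_{i(k)}-u^*)\to h$. For large $k$ we have $p_{i(k)}\in MB_V$. Multiplying (3.11) by $k$ gives $\liminf_k\langle h,p_{i(k)}\rangle\ge\eta(h)$. By Lemma 2.2(iii), a weak\* cluster point $p$ of $\{p_{i(k)}\}$ lies in $Q\cap Fu^*$, and it satisfies $\langle h,p\rangle\ge\eta(h)$.

Thus no $h\in U$ strictly separates $\eta$ from the nonempty, convex, weak\* compact set $\{p|_U:p\in Q\cap Fu^*\}$. So there is $v^*\in Q\cap Fu^*$ with $v^*|_U=\eta$. Since $Fu^*\subset Y$, we have $v^*\in Y$.

**Step 4: $-u^*\in Kv^*$.** Fix any $(w',x')\in G(K)$ and $\varepsilon>0$. Put
$$D_0=\{w\in MB_V:|\langle x'+u^*,w-v^*\rangle|<\varepsilon\},\qquad D=D_0+\varepsilon B_V.$$
The set $D_0$ is bounded and convex, and $v^*$ lies in its weak\* closure. Apply Lemma 3.4 to $D$. By (3.12), the left side of (3.8) equals $\langle\bar x+u^*,v^*\rangle$. Estimating the right side with (P3), we get
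$$\langle\bar x+u^*,v^*\rangle\le\limsup_\gamma t_\gamma\le\langle\bar x+u^*,v^*\rangle-\varepsilon\|\bar x+u^*\|.$$
Therefore $\bar x=-u^*$ and $\limsup_\gamma t_\gamma=0$, where $t_\gamma=\langle x_\gamma+u^*,w_\gamma\rangle$. By the monotonicity of $K$,
$$0\le\langle x'-x_\gamma,w'-w_\gamma\rangle=\langle x'+u^*,w'-w_\gamma\rangle-\langle x_\gamma+u^*,w'\rangle+t_\gamma.$$
The middle term tends to $0$. Since $w_\gamma\in D$, it follows that
$$\langle x'+u^*,w'-v^*\rangle\ge-\varepsilon(1+\|x'+u^*\|).$$
Let $\varepsilon\to0$. As $(w',x')\in G(K)$ was arbitrary, maximality gives $-u^*\in Kv^*$. ∎

### 3.2. Convergence in arbitrary Banach spaces

**Theorem 3.6.** *Assume (H), and let at least one of $F,K$ be boundedly weakly compact. Let $\{(u_n,v_n)\}$ be given by (3.1)–(3.3). If (1.1) has no solution, then $\|u_n\|+\|v_n\|\to\infty$. If it has a solution, the following hold.*

*(i) If $K$ is boundedly weakly compact, there is a solution pair $(u^*,v^*)$ with $\|u_n-u^*\|\to0$. If in addition $X=Y^*$, or $F$ is single-valued and continuous, then $\|v_n-v^*\|\to0$.*

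*(ii) If $F$ is boundedly weakly compact, there is a solution pair $(u^*,v^*)$ with $\|v_n-v^*\|\to0$. If in addition $Y=X^*$, or $K$ is single-valued and continuous, then $\|u_n-u^*\|\to0$.*

*Proof.* Suppose first that $m<\infty$, and take $\xi,\eta$ from Lemma 3.3.

Let $K$ be boundedly weakly compact. Theorem 3.5 gives a solution pair $(u^*,v^*)$, and $u_n\to u^*$ by Lemma 3.3. If $X=Y^*$, then $v^*$ is in the weak closure of $V$, hence in $V$. If $F$ is single-valued and continuous, then $v^*=Fu^*\in V$ by (P1) and (P2). In both cases Lemma 3.3 gives $v_n\to v^*$.

Let $F$ be boundedly weakly compact. On the pair $(Y,X)$, consider $\widetilde F=K$ and $\widetilde K=-F(-\,\cdot)$, with sampled points $(w_j,x_j)\in G(\widetilde F)$ and $(-y_i,-p_i)\in G(\widetilde K)$. These data satisfy (H) and (P1)–(P3), with $U$ and $V$ interchanged. For the functionals $(\eta,-\xi)$, the system (3.5) is unchanged. Theorem 3.5 gives a solution pair of the new problem, which we write as $(v^*,-u^*)$.

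Then $(u^*,v^*)$ is a solution pair of (1.1), and $v^*\in V$ represents $\eta$. Also $u^*$ represents $\xi$ and lies in the $\sigma(X,Y)$-closure of $U$. Assertion (ii) now follows as (i) did.

By Lemma 3.2, this settles the solvable case. It also shows that $m<\infty$ implies solvability. So if there is no solution, then $m_n\to\infty$, and (3.4) gives $\|u_n\|^2+\|v_n\|^2\ge m_n/3\to\infty$. ∎

Taking $(X,Y)=(E,E^*)$ gives our main theorem.

**Theorem 3.7.** *Let $E$ be any real Banach space. Let $F:E\to2^{E^*}$ and $K:E^*\to2^E$ be everywhere defined and maximal monotone, the latter as a mapping into $E^{**}$. Suppose that $F$ or $K$ is boundedly weakly compact and that $0\in u+KFu$ is solvable. Then the sequence $\{u_n\}$ given by (3.1)–(3.3) converges strongly to a solution $u^*$.*

*If moreover $F$ is boundedly weakly compact, or is single-valued and continuous, then $\{v_n\}$ converges strongly to some $v^*\in Fu^*$ with $-u^*\in Kv^*$.*

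**Corollary 3.8.** *Let $E$ be reflexive, and let $F$ and $K$ be everywhere defined and maximal monotone. If (1.1) is solvable, then $\{(u_n,v_n)\}$ converges strongly to a solution pair.*

The spaces in Theorem 1.1 are reflexive. So the new algorithm achieves the conclusion of that theorem without its geometric assumptions, boundedness, surjectivity of $F$, single-valuedness of $K$, or the constant $\gamma_0$.

### 3.3. Convergence in $L_1$, $L_\infty$ and spaces of continuous functions

Here $\Omega$ is a $\sigma$-finite measure space.

**Corollary 3.9.** *Let $F:E\to2^{E^*}$ be everywhere defined and maximal monotone, and let $K:E^*\to E$ be monotone. Assume one of the following.*

*(i) $E=L_1(\Omega)$ and $K$ is affine.*

*(ii) $E=C(\Gamma)$ for a compact Hausdorff space $\Gamma$, and $K\mu=\int_\Gamma k(\cdot,y)\,d\mu(y)-g$ with $k$ and $g$ continuous.*

*If (1.1) is solvable, then $\{u_n\}$ converges in the norm of $E$ to a solution.*

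*Proof.* By Lemma 2.2, the affine mapping $K$ is continuous and maximal monotone. In case (i), $L_\infty$ is isometric to a space of continuous functions on a compact set, and $L_1$ is weakly sequentially complete. Every bounded linear operator between such spaces is weakly compact [11, Theorem VI.7.6]. In case (ii), $K$ is compact by the Arzelà–Ascoli theorem. Apply Theorem 3.7. ∎

**Corollary 3.10.** *Let $f:\Omega\times\mathbb R^d\to\mathbb R^d$ be a Carathéodory function, monotone in its second variable, with $\sup_{|s|\le R}|f(\cdot,s)|\in L_1$ for each $R$. Let $g\in L_\infty(\Omega;\mathbb R^d)$. Let $k$ be an essentially bounded measurable matrix kernel with*
$$\iint v(x)\cdot k(x,y)v(y)\,dy\,dx\ge0\qquad(v\in L_1(\Omega;\mathbb R^d)).$$
*Suppose that (1.2) has a solution in $L_\infty$, and run the algorithm on $(X,Y)=(L_\infty,L_1)$ with $Fu=f(\cdot,u(\cdot))$ and $Kv=\int k(\cdot,y)v(y)\,dy-g$. Then $\{u_n\}$ converges in $L_\infty$ to a solution $u^*$, and $v_n\to Fu^*$ in $L_1$.*

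*Proof.* Both mappings are monotone and continuous, $F$ by dominated convergence. The image under $F$ of a bounded set is dominated by one integrable function, so it is relatively weakly compact by the Dunford–Pettis theorem. Apply Theorem 3.6(ii). ∎

This corollary needs no growth restriction in $s$, no angle-boundedness, and no symmetry or compactness of the integral operator.

### 3.4. Necessity of weak compactness

A *deterministic method* is a sequence of rules of the following kind. At step $n$ it chooses $y_n\in E$ and $w_n\in E^*$ as functions of the earlier answers, and it receives $Fy_n$ and $Kw_n$. It then outputs $u_n\in E$ as a function of all answers so far. The rules are arbitrary, and need not be continuous or measurable.

We first build a Hammerstein equation whose solution set contains an infinite-dimensional simplex. The construction uses a variant of the discrete Skorokhod reflection [22], with a triangular matrix related to Gossez's operator [15]. Let $\ell_1^+$ be the positive cone of $\ell_1$. Define $L:\ell_1\to\ell_\infty$ by
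$$(L\pi)_n=\sum_{j<n}\pi_j+\tfrac12\pi_n,\qquad\text{so that}\qquad\langle\pi,L\pi\rangle=\tfrac12\Big(\sum_n\pi_n\Big)^2.$$

**Lemma 3.11.** *There is a continuous monotone mapping $S:\ell_\infty\to\ell_1^+$ such that $\|S\beta\|_1\le2\|\beta\|_\infty$ for all $\beta$, and $SL\pi=\pi$ for all $\pi\in\ell_1^+$.*

*Proof.* Define $\pi=S\beta$ recursively by
$$s_0=0,\qquad\pi_n=2(\beta_n-s_{n-1})^+,\qquad s_n=s_{n-1}+\pi_n.$$
Then $0\le s_n=\max\{s_{n-1},2\beta_n-s_{n-1}\}\le2\|\beta\|_\infty$ by induction. Another induction gives $SL\pi=\pi$ on $\ell_1^+$.

Moreover, $(L\pi)_n=\max\{\beta_n,s_{n-1}\}$. Hence $\sigma:=L\pi-\beta$ is nonnegative and $\langle\pi,\sigma\rangle=0$. With the same notation for a second point $\beta'$,
$$\langle\pi-\pi',\beta-\beta'\rangle=\langle\pi-\pi',L(\pi-\pi')\rangle+\langle\pi,\sigma'\rangle+\langle\pi',\sigma\rangle\ge\tfrac12\big(\|\pi\|_1-\|\pi'\|_1\big)^2.$$
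So $S$ is monotone, and $\beta\mapsto\|S\beta\|_1$ is continuous. Each coordinate of $S$ is also continuous. In $\ell_1$, convergence of the coordinates and of the norms implies norm convergence, so $S$ is continuous. ∎

**Lemma 3.12.** *Let $W$, $z_j$ and $f_i$ be as in Lemma 2.5, and put $A\pi=\sum_j\pi_jz_j$ for $\pi\in\ell_1$. There are continuous, bounded, monotone mappings $F_0:E\to E^*$ and $K:E^*\to E$ such that:*

*(i) $K$ maps each bounded set into a multiple of $W$, and $-K(E^*)\subset A(\ell_1^+)$;*

*(ii) $A\pi+KF_0A\pi=0$ for every $\pi\in\ell_1^+$ with $\sum_j\pi_j=1$.*

*Proof.* Put $g_n=(f_n+f_{n+1})/2$ and $B\pi=\sum_n\pi_ng_n$. Define
$$F_0u=-BS\big((1-\langle u,g_n\rangle)_n\big),\qquad Kv=-AS\big((-\langle z_j,v\rangle)_j\big).$$
For each of these mappings, the monotonicity pairing equals $\langle S\beta-S\beta',\beta-\beta'\rangle$, where $\beta,\beta'$ are the corresponding arguments of $S$. So Lemma 3.11 gives monotonicity, continuity, boundedness and (i).

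The number $\langle z_j,g_n\rangle$ equals $1$, $\frac12$ or $0$ according as $n<j$, $n=j$ or $n>j$. For $\pi$ as in (ii), it follows that
$$1-\langle A\pi,g_n\rangle=(L\pi)_n,\qquad\langle z_j,B\pi\rangle=(L\pi)_j.$$
Hence $F_0A\pi=-B\pi$ and $K(-B\pi)=-A\pi$. ∎

The last step of the next proof uses Baire's theorem as an obstruction to approximation, an idea familiar from regularization theory [24].

**Theorem 3.13.** *Let $E$ be a real Banach space, and let $W\subset E$ be nonempty, bounded, closed, convex and symmetric. Let $\mathcal H(W)$ be the class of pairs of continuous, bounded, monotone mappings $F:E\to E^*$, $K:E^*\to E$ such that $u+KFu=0$ is solvable and $K$ maps each bounded set into a multiple of $W$. The following are equivalent.*

*(a) $W$ is weakly compact.*

*(b) Some deterministic method converges strongly to a solution for every pair in $\mathcal H(W)$.*

*(c) Some deterministic method converges weakly to a solution for every pair in $\mathcal H(W)$.*

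*Proof.* Fix the choices of $d_{2n}$, $e_{2n}$ and $(u_n,v_n)$ in our algorithm as functions of the answers. Then Lemma 2.2(ii) and Theorem 3.7 show that (a) implies (b). Clearly (b) implies (c).

Suppose that a method as in (c) exists although $W$ is not weakly compact. Take $z_j,f_i,A,F_0,K$ from Lemmas 2.5 and 3.12. The mapping $K$ will remain fixed. Put $\varphi_i=f_i-f_{i+1}$, so that $\langle A\pi,\varphi_i\rangle=\pi_i$ and $\langle A\pi,f_1\rangle=\sum_j\pi_j$.

**Step 1: A family of equations.** Give the positive rationals the discrete topology. Let $\Sigma$ be the set of sequences $a=(a_n)_{n\ge1}$ of positive rationals with $|a|:=\sum_na_n\le1$. It is closed in the product topology, and hence separable and completely metrizable. The set
$$\Theta=\{(a,b)\in\Sigma^2:|a|=1\text{ or }|b|=1\}$$
is a $G_\delta$ subset of $\Sigma^2$.

For $\omega=(a,b)\in\Theta$, define a continuous affine mapping $T_\omega:E\to c_0$ by the coordinates
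$$t_1=\langle u,f_1\rangle-1,\qquad t_2=\langle u,\varphi_1+\varphi_2\rangle-\tfrac12,$$
$$t_{2n+1}=2^{-n}\langle u,\varphi_{2n+1}-a_n\varphi_1\rangle,\qquad t_{2n+2}=2^{-n}\langle u,\varphi_{2n+2}-b_n\varphi_2\rangle\qquad(n\ge1).$$
With $N$ from Lemma 2.6, put $h_\omega(u)=N(T_\omega u)^2$ and $F_\omega=F_0+h_\omega'$. The function $h_\omega$ is convex, of class $C^1$, and bounded on bounded sets. Thus $F_\omega$ is continuous, bounded and monotone.

If $|a|=1$, let $\pi^0_1=\frac12$ and $\pi^0_{2n+1}=a_n/2$, with all other coordinates zero. Otherwise $|b|=1$, and we use the even coordinates and $b$ in the same way. In either case $\sum_j\pi^0_j=1$, and $u^0=A\pi^0$ satisfies $T_\omega u^0=0$. Then $h'_\omega(u^0)=0$, so $u^0+KF_\omega u^0=0$ by Lemma 3.12(ii). Hence $(F_\omega,K)\in\mathcal H(W)$.

**Step 2: Location of the solutions.** Let $u+KF_\omega u=0$. Using in turn the monotonicity of $K$, the monotonicity of $F_0$ and the convexity of $h_\omega$, we get
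$$0\ge\langle u-u^0,F_\omega u-F_\omega u^0\rangle\ge\langle u-u^0,h'_\omega(u)\rangle\ge h_\omega(u).$$
So $T_\omega u=0$. By Lemma 3.12(i), $u=A\pi$ for some $\pi\in\ell_1^+$. The equations $T_\omega u=0$ now give
$$\pi_1+\pi_2=\tfrac12,\qquad\pi_1(1+|a|)+\pi_2(1+|b|)=1.$$
Hence $\pi_1(1-|a|)+\pi_2(1-|b|)=0$. Every solution therefore satisfies

$$\langle u,\varphi_1\rangle=0\ \text{ if }|a|<1,\qquad\langle u,\varphi_1\rangle=\tfrac12\ \text{ if }|b|<1. \tag{3.13}$$

**Step 3: The answers are locally constant.** Suppose that $T_\omega y\ne0$. If the two sequences in $\omega'$ agree with those in $\omega$ up to index $n$, then $T_{\omega'}u$ and $T_\omega u$ have the same first $2n+2$ coordinates. They also differ in norm by at most $C2^{-n}\|u\|$, where $C$ depends only on $\sup_i\|f_i\|$. By Lemma 2.6, for $n$ large we have $h_{\omega'}=h_\omega$ near $y$. Thus

$$T_{\omega'}y\ne0\quad\text{and}\quad F_{\omega'}y=F_\omega y\qquad\text{for all }\omega'\text{ near }\omega. \tag{3.14}$$

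Let $y_n(\omega)$ and $u_n(\omega)$ be the queries to $F$ and the outputs of the method on $(F_\omega,K)$. Put $\Theta_0=\Theta$ and
$$\Theta_n=\{\omega\in\Theta:T_\omega y_i(\omega)\ne0\text{ for all }i\le n\}.$$
By (3.14) and induction, $\Theta_n$ is open in $\Theta$, and the answers in the first $n$ steps are locally constant on it. Hence $u_n$ and $y_{n+1}$ are locally constant on $\Theta_n$. Since $\Theta$ is second countable, the set $\mathcal Q=\bigcup_{n\ge0}y_{n+1}(\Theta_n)$ is countable.

**Step 4: The contradiction.** If $T_{(a,b)}y=0$, then $\langle y,\varphi_1\rangle$ and $\langle y,\varphi_2\rangle$ are not both zero. If the first is nonzero, then $y$ determines $a$. If the second is nonzero, then $y$ determines $b$. So there is a countable set $\Delta\subset\Sigma$ such that $T_\omega y\ne0$ for all $y\in\mathcal Q$ and all $\omega$ in
$$\mathcal G=\Theta\cap(\Sigma\setminus\Delta)^2.$$
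The set $\mathcal G$ is a $G_\delta$, and by induction $\mathcal G\subset\Theta_n$ for every $n$. Thus each function $\omega\mapsto\langle u_n(\omega),\varphi_1\rangle$ is continuous on $\mathcal G$.

Any finite initial segment of a sequence in $\Sigma$ has sum less than $1$. It has uncountably many continuations in $\Sigma$ with sum $1$, and uncountably many with sum less than $1$. Hence $\mathcal G$ is nonempty, and both $\{|a|<1\}$ and $\{|b|<1\}$ are dense in $\mathcal G$.

By (c) and (3.13), the pointwise limit of $\langle u_n(\omega),\varphi_1\rangle$ exists on $\mathcal G$. It equals $0$ on the first dense set and $\frac12$ on the second. It is therefore nowhere continuous, contrary to Lemma 2.7. ∎

Taking $W=B_E$ shows that the compactness hypothesis of Theorem 3.7 can be deleted only in those spaces where it holds automatically.

**Corollary 3.14.** *A real Banach space $E$ is reflexive if and only if some deterministic method converges weakly to a solution of every solvable equation $u+KFu=0$ with continuous, bounded, monotone mappings $F:E\to E^*$ and $K:E^*\to E$.*
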